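# CoMix: Compiling Sparse Decoders into Wide Mixers for Basis Pursuit, with Separation-Free Super-Resolution on a Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

Basis pursuit can fail on very sparse signals when the sensing matrix has nearly parallel columns. A proposed remedy is to multiply the matrix on the right by a fixed *mixer*, run the solver, and map the answer back. We study mixers that depend on the sensing matrix and have more columns than rows. Our construction, CoMix, compiles a decoding algorithm into such a mixer.

For the $p$ lowest Fourier measurements on a grid of $n$ points, with $(k\log n)^C\le p\le n$ and $C$ an absolute constant, we obtain a mixer with at most $4k^2n$ columns. With it, basis pursuit recovers every real $k$-sparse signal from noiseless data. No condition on separation, signs or dynamic range is needed.

We also prove a completeness theorem for integer matrices when the data may be padded with zeros: exact recovery by a mixer of polynomial bit length is possible if and only if exact recovery by polynomial-size Boolean circuits is possible. With padding, scale-equivariant noise guarantees transfer as well, up to a factor of two and explicit additive terms. The mixers are very ill-conditioned, and we show that on fine Fourier grids this cannot be avoided.

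## 1 Introduction

Compressed sensing recovers a $k$-sparse vector $x\in\mathbb R^n$ from

$$y=Ax+e,\qquad A\in\mathbb R^{p\times n},\tag{1}$$

where $e$ is noise and typically $p\ll n$. The standard decoder is basis pursuit (BP), which minimizes the $\ell_1$ norm among vectors consistent with the data. Its usual guarantees assume small mutual coherence or a restricted isometry. Both assumptions fail when the columns sample a physical parameter on a fine grid, as in spectral estimation and angular channel modeling.

The DogRot paper (Anonymous) calls such matrices *highly ill-conditioned* (HIM) and proposes to repair them by mixing their columns with a matrix $Q$. With BP as the solver, the pipeline is

$$\hat z\in\arg\min\{\|z\|_1: AQz=y\},\qquad\text{output }Q\hat z.\tag{2}$$

That paper takes $Q$ to be the identity plus a Gaussian skew-symmetric matrix. It studies coherence and approximate preservation of the support, but gives no recovery guarantee. The underlying question is which matrices some mixer can repair.

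We allow $Q\in\mathbb R^{n\times N}$ to be wide and to depend on $A$, though never on $y$. Our results are as follows.

- **Super-resolution without separation (Theorem 4.1).** For the oversampled Fourier matrix with $p\ge(k\log n)^C$ rows, a mixer with $N\le4k^2n$ makes (2) exact on all noiseless $k$-sparse signals. If zeros may be appended to the data, $2k+1$ true measurements suffice.
- **Completeness (Theorem 4.2).** For integer matrices, noiseless data and zero padding, mixers of polynomial bit length are exactly as powerful as polynomial-size Boolean circuits. Every deterministic polynomial-time decoder can be compiled into a mixer in polynomial time.
- **Noise (Theorem 4.3).** With zero padding, a mixer inherits a scale-equivariant $\ell_2$ guarantee of any decoder. The loss is a factor of two, the term $\|A^+\|\|e\|_2$, and a rounding term.

These results describe what (2) can do. The construction is not optimized and is not meant as a practical solver.

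## 2 Background: Mixers for Highly Ill-Conditioned Sensing Matrices

### 2.1 Taming a Sensing Matrix

Throughout, $k\ge1$, $n\ge2$, and logarithms have base 2. We write $A^+$ for the pseudoinverse and $\|\cdot\|$ for the spectral norm. The size of a Boolean circuit counts its gates, inputs and outputs.

**Definition 2.1 (Taming).** A *signal class of sparsity $k$* is a set $\mathcal X=\{x\in\mathbb R^n:\operatorname{supp}x\in\mathcal S\}$, where $\mathcal S$ is a family of sets of size at most $k$ that is closed under taking subsets. A mixer $Q$ *tames* $A$ on $\mathcal X$ if, for every $x\in\mathcal X$ and $y=Ax$, problem (2) is feasible and every solution satisfies $Q\hat z=x$.

*Padding by $m$ zeros* replaces $A$, $x$ and $y$ by $\operatorname{diag}(A,I_m)$, $(x,0)$ and $(y,0)$. It uses no additional measurement.

**Definition 2.2 (Oversampled Fourier Matrix).** For $p=2f+1\le n$, the matrix $F_{p,n}$ has columns indexed by $j=0,\dots,n-1$. Its rows are the constant $1$, followed by $\cos(2\pi rj/n)$ and $\sin(2\pi rj/n)$ for $r=1,\dots,f$.

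This matrix has full row rank. Adjacent columns have coherence at least $1-\frac12(\pi p/n)^2$.

### 2.2 Prior Arts

For low-pass Fourier data, $\ell_1$ minimization succeeds on separated spikes (Candès & Fernandez-Granda, 2014) and on nonnegative spikes (Donoho & Tanner, 2005). It fails on close spikes of opposite sign (Duval & Peyré, 2015). Prony's method needs no separation, but is nonlinear and algebraic. Usevich & Comon (2016) show that a semidefinite relaxation completes low-rank Hankel matrices whose roots are small enough in modulus. We know of no earlier polynomial-size mixer that removes the separation condition from BP for growing $k$.

Kelner et al. (2021) prove upper and lower bounds for right-preconditioned $\ell_1$ programs on Gaussian designs. Wide mixers appear as *dictionaries* in Kelner et al. (2023), whose construction for a general covariance has size nearly $n^k$. Chandrasekaran et al. (2025) find preconditioners that give small prediction error on random supports. Nouraie & Muller (2026) compare left and right decorrelation. These works design or analyze a preconditioner through the geometry of the matrix. We build ours from an algorithm.

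It is classical that linear programs can evaluate circuits (Dobkin et al., 1979; Avis et al., 2019). Continuous piecewise affine maps arise from parametric convex programs (Hempel et al., 2015), and ReLU networks are tied to extended formulations (Hertrich & Loho, 2024). Problem (2) is more restricted than these programs. It has only the $p$ constraints supplied by $A$, and its solution set is odd and homogeneous in $y$. We also require exactness for real amplitudes of unbounded dynamic range.

We borrow digit extraction from Bartlett et al. (1998), shifted copies and medians from Lu et al. (2021), and Diophantine rounding from Frank & Tardos (1987).

## 3 Remoulding Basis Pursuit via Compiled Mixers

### 3.1 Some Insights into Mixing

We first rule out well-conditioned mixers on fine grids.

**Proposition 3.1 (Ill-Conditioning Is Necessary).** *Let $k\le n$. If $Q\in\mathbb R^{n\times N}$ tames $F_{p,n}$ on all $k$-sparse vectors, then*

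$$\frac{\sigma_{\max}(Q)}{\sigma_{\min}(Q)}\ge\frac1{\sqrt N}\Big(\frac n{2\pi p}\Big)^{k-1}.$$

Appendix A contains the proof. A DogRot with variance at most 1 has condition number $O(\sqrt n)$ with high probability. It therefore fails on some 3-sparse signal once $n$ exceeds a constant times $p^2$.

Our construction rests on two observations. First, minimizing a sum of absolute values computes a median, and medians can serve as logic gates. Second, if a decoder needs only some rows of $A$, a mixer can use the remaining rows to carry the equations that connect these gates.

### 3.2 The Compiled Mixer

**Definition 3.2 (Staged Program).** A *staged program* has an input $y_0\in\mathbb R^{p_0}$ and a sequence of stages. Stage $i$ consists of:

- **Variables:** a new vector $z^i$.
- **Constraints:** $G_iz^i=L_i(y_0,z^1,\dots,z^{i-1})$, where $L_i$ is linear and $G_i$ has full row rank.
- **Objectives:** an ordered list of $\ell_1$ norms of subvectors of $z^i$, which together involve all of $z^i$.

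A *run* chooses at each stage a feasible $z^i$ that minimizes the list lexicographically. The *output* is a fixed linear function of the input and the variables.

The basic example is a *median stage*. Let $v_1,\dots,v_r$ be linear functions of earlier quantities, with $r$ odd. Impose $z_a+v_a=z_1+v_1$ for $a=2,\dots,r$, and minimize $\|z\|_1$. Then $z_1+v_1=\operatorname{med}(v_1,\dots,v_r)$.

#### 3.2.1 From Programs to Mixers

**Lemma 3.3 (One Objective).** *Every staged program has positive weights, independent of its input, such that each feasible point of least weighted $\ell_1$ norm is a run. For a rational program, such weights can be computed in polynomial time.*

Appendix B contains the proof.

Let $A=\begin{bmatrix}A_0\\A_1\end{bmatrix}$ have full row rank, where $A_0$ has $p_0$ rows, and split $y=(y_0,y_1)$ accordingly. Take a program with input $y_0$, output in $\mathbb R^n$, $N_0$ variables and $m\le p-p_0$ constraints.

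Append $p-p_0-m$ stages, each with one variable constrained to be zero. Treat the input as $p_0$ further variables of weight 1, and rescale all variables by their weights. The weighted problem becomes

$$\min\|z\|_1\quad\text{s.t.}\quad Wz=y_0,\quad Ez=0,\tag{3}$$

with output $Cz$ and $N=N_0+p-m$ variables. The matrix $\begin{bmatrix}W\\E\end{bmatrix}$ has $p$ rows. It has full row rank because it is block triangular with diagonal blocks of full row rank.

**Definition 3.4 (CoMix).** The compiled mixer with parameter $\lambda>0$ is

$$Q=C+A^+\begin{bmatrix}W-A_0C\\ \lambda E\end{bmatrix},\qquad\text{so that}\qquad AQ=\begin{bmatrix}W\\A_1C+\lambda E\end{bmatrix}.\tag{4}$$

Let $\Pi_yv=v+A^+(y-Av)$ be the orthogonal projection onto $\{v:Av=y\}$.

**Theorem 3.5 (Transfer).** *For every $\epsilon>0$ and all sufficiently large $\lambda$, the following holds for all $y$. If every run on $y_0$ has the same output $\hat x$, then (2) is feasible and each solution satisfies*

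$$\|Q\hat z-\Pi_y\hat x\|_2\le\epsilon\,\|y-A\hat x\|_2.$$

*In particular, $Q\hat z=\hat x$ when $y=A\hat x$. If $A$, $\epsilon$ and the program are rational, a suitable $Q$ can be computed in polynomial time.*

Appendix C contains the proof. The spare rows enforce $Ez=0$ only approximately, but in the noiseless case the violation is proportional to the recovery error. This is why a finite $\lambda$ gives exactness.

#### 3.2.2 The Effect of Medians: Evaluating Circuits

Let $\mathcal G_b=(2^{-b}\mathbb Z\cap[-4,4))^{p_0}$. We encode $\xi\in\mathcal G_b$ by the $b+3$ binary digits of each $\xi_l+4$. Numerical outputs of circuits are in fixed-point form, so they are linear in the output bits.

A continuous map cannot round every input to $\mathcal G_b$. We therefore use several shifted roundings, each with a confidence value that vanishes wherever its digits are unreliable.

**Lemma 3.6 (Circuit Evaluation).** *Let $D$ be a circuit of size $T$ on $\mathcal G_b$ with numerical outputs, and let $H\ge1$ be an integer. There are maps $t_\alpha:\mathbb R^{p_0}\to[0,1]$ and $\xi_\alpha:\mathbb R^{p_0}\to\mathcal G_b$, for $\alpha=1,\dots,H$, with these properties.*

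*(a) If $t_\alpha(\zeta)>0$, then $\|\zeta\|_\infty\le2$ and $\|\xi_\alpha(\zeta)-\zeta\|_\infty\le2^{-b}$.*

*(b) If $\|\zeta\|_\infty\le1$, then $t_\alpha(\zeta)=1$ for all but at most $p_0$ values of $\alpha$.*

*(c) For each $\alpha$ and each linear form $\tau=\tau(y_0)$, $O(T)$ three-input median stages compute*

$$\tau\,t_\alpha(\zeta)\,D(\xi_\alpha(\zeta)),\qquad\zeta=y_0/\tau,$$

*with value $0$ when $\tau=0$.*

Appendix D contains the proof.

#### 3.2.3 The Essence of CoMix: Exactness from Finite Precision

A circuit reads finitely many digits, so it can miss small coefficients. We ask it only for the signs of the large ones.

**Definition 3.7 (Detector).** Let $\mathcal X$ be a signal class of sparsity $k$, and suppose that

$$\kappa^{-1}\|x\|_\infty\le\|A_0x\|_\infty\le\kappa\|x\|_\infty\qquad(x\in\mathcal X).\tag{5}$$

Put $\delta=1/(p_0\kappa)$. A *detector* is a circuit on some $\mathcal G_b$ that outputs $s\in\{0,\pm1\}^n$ as a list of at most $k$ indices with signs. Whenever $x\in\mathcal X$, $\|A_0x\|_\infty\le2$ and its input satisfies $\|\xi-A_0x\|_\infty\le2^{-b}$, we require

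$$s_j\in\{0,\operatorname{sign}x_j\}\ \text{ for all }j,\qquad s_j\ne0\ \text{ if }|x_j|\ge\delta.$$

**Theorem 3.8 (Exact Compilation).** *Suppose $A_0$ has full row rank and a detector of size $T$ for $\mathcal X$. There is $m\le\operatorname{poly}(T,k,\log n)$ such that:*

*(a) Every matrix $A$ of full row rank that consists of $A_0$ and at least $m$ further rows is tamed on $\mathcal X$ by a mixer with at most $4k^2n$ columns.*

*(b) After padding by $m$ zeros, $A_0$ is tamed on $\mathcal X$ by a mixer with at most $4k^2(n+m)$ columns.*

Appendix E contains the proof. Part (a) is useful because, apart from $T$, the number of constraints depends on $n$ only through $\log n$.

### 3.3 Implementation

The program handles $n$-dimensional vectors through a sketch $\Psi$ with $O(k^2\log^2n)$ rows, for which ordinary BP recovers all $k$-sparse vectors. The sketch is internal to the mixer and is never measured.

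**Algorithm 1** Building CoMix

**Input:** $A$, $k$, $\kappa$, and a detector for $A_0$.

1. Form a staged program that starts from $u_0=0$ and, for $r=1,\dots,k$:
   - applies the detector to $y_0-A_0u_{r-1}$ through Lemma 3.6, producing a sketch $\Psi a_r$;
   - chooses $u_r$ to minimize $\|y_0-A_0u\|_1$ subject to $|u_j|\le\kappa\sum_{i\le r}|a_{i,j}|$ for all $j$.
2. Take $u_k$ as the output, and weight the variables by Lemma 3.3.
3. Return $Q$ from (4).

The mixer is built once. Each signal is then recovered by a single call to BP.

## 4 Applications

### 4.1 Super-Resolution Without Separation

**Theorem 4.1.** *There is an absolute constant $C$ such that the following holds for odd $p$ with $2k+1\le p\le n$.*

*(a) If $p\ge(k\log n)^C$, a real mixer with at most $4k^2n$ columns tames $F_{p,n}$ on all $k$-sparse vectors.*

*(b) After padding by some $m\le(k\log n)^C$ zeros, $F_{2k+1,n}$ is tamed on all $k$-sparse vectors by a real mixer with at most $4k^2(n+m)$ columns.*

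Appendix F contains the proof. Part (a) is exactly pipeline (2), with the data unchanged. It allows $k$ to be a fixed power of $p$ while $n$ is exponential in a power of $p$. In part (b) the number of true measurements does not depend on the grid. By comparison, ordinary BP needs order $k\log(n/k)$ rows for uniform recovery with any matrix, when $2\le k\ll n$ (Foucart et al., 2010).

### 4.2 Mixers Are Complete for Sparse Recovery

Consider any family of pairs $(A,\mathcal X)$, where $A$ is an integer matrix of full row rank that is injective on the signal class $\mathcal X$. Let $L$ be the bit length of $A$.

**Theorem 4.2.** *The following are equivalent, with polynomial bounds uniform over the family.*

*(i) For each pair and each $B$, a Boolean circuit of size $\operatorname{poly}(L,B)$ computes $x$ from every $B$-bit integer vector $y=Ax$ with $x\in\mathcal X$.*

*(ii) For each pair, after padding by $\operatorname{poly}(L)$ zeros, a rational mixer of bit length $\operatorname{poly}(L)$ tames $A$ on all of $\mathcal X$.*

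*If a single deterministic polynomial-time algorithm computes $x$ from $(A,y)$, the mixer can be computed from $A$ in polynomial time.*

Appendix G contains the proof. The decoder in (i) needs no continuity or tolerance to noise. It may, for example, use finite fields or lattice reduction.

The theorem also gives a barrier for lower bounds. Finding a $k$-sparse solution is an NP search problem. So if $\mathsf{NP}\subseteq\mathsf{P/poly}$, then (ii) holds for all $k$-sparse vectors whenever every $2k$ columns of $A$ are independent. A superpolynomial lower bound on the bit length of padded mixers for such matrices would therefore prove $\mathsf{NP}\not\subseteq\mathsf{P/poly}$.

### 4.3 Noisy Measurements

Let $\sigma:\mathbb R^n\to[0,\infty]$ satisfy $\sigma(tx)=|t|\sigma(x)$ for $t\ne0$. A typical choice is a multiple of the distance to the $k$-sparse vectors.

**Theorem 4.3.** *Let $A\in\mathbb R^{p\times n}$ have full row rank, take $p_0=p$, and let $c\ge0$. Suppose a circuit $D$ of size $T$ satisfies*

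$$\|D(\xi)-x\|_2\le\sigma(x)+c\|\xi-Ax\|_2+2^{-b}\qquad(\xi\in\mathcal G_b,\ x\in\mathbb R^n).$$

*After padding by $\operatorname{poly}(T,n)$ zeros, there is a mixer with $\operatorname{poly}(T,n)$ columns with the following property. For all $x$ and $e$, the first $n$ coordinates $\tilde x$ of any output of (2) obey*

$$\|\tilde x-x\|_2\le2\sigma(x)+(2c+\|A^+\|)\|e\|_2+3(1+c\sqrt p)\,\Gamma_p2^{-b}\|y\|_\infty.$$

*Here $\Gamma_p$ depends only on $p$, and $\log\Gamma_p=O(p^2\log 2p)$.*

Appendix H contains the proof. If the decoder runs in polynomial time at every precision, the last term can be made exponentially small at polynomial cost.

## 5 Conclusion

A fixed wide mixer removes the separation condition from noiseless BP on the oversampled Fourier matrix, given $(k\log n)^C$ measurements. For integer matrices with zero padding, mixers of polynomial bit length exist exactly when polynomial-size decoding circuits do. In that setting the limit of column mixing is set by computational complexity, whatever the coherence.

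We have not decided whether Theorem 4.1(a) can hold with a square mixer. We also give no useful noise bound for the unpadded Fourier mixer, and we have not tried to reduce the exponent $C$.

# Appendix

## A Proof of Proposition 3.1

The range of $Q$ contains every coordinate vector, so $\nu(x)=\min\{\|z\|_1:Qz=x\}$ is a norm. Taming implies that each $k$-sparse $x$ minimizes $\nu$ on $x+\ker F_{p,n}$. By duality, there is $\varphi$ in the row space of $F_{p,n}$ with $\langle\varphi,x\rangle=\nu(x)$ and $|\langle\varphi,v\rangle|\le\nu(v)$ for all $v$.

The claim is trivial if $n\le2\pi p$, so assume otherwise. Let $x_{0,i}$ be the $i$th coordinate vector and set $x_{j,i}=x_{j-1,i+1}-x_{j-1,i}$, with indices modulo $n$. This vector is $(j+1)$-sparse. Put $M_j=\max_i\nu(x_{j,i})$.

For $1\le j\le k-1$, take $\varphi$ for a vector attaining $M_j$. The sequence $i\mapsto\langle\varphi,x_{j-1,i}\rangle$ samples a trigonometric polynomial of degree at most $f$, and is bounded by $M_{j-1}$. Let $G$ be the supremum norm of this polynomial on the circle. Bernstein's inequality gives $G\le M_{j-1}+(\pi f/n)G$, so $G\le2M_{j-1}$. Applying it again,

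$$M_j\le\frac{2\pi f}nG\le\frac{2\pi p}nM_{j-1}.$$

Finally, $M_0\le\sqrt N/\sigma_{\min}(Q)$. Since $\|x_{k-1,i}\|_2\ge1$, we also have $M_{k-1}\ge1/\sigma_{\max}(Q)$. ∎

## B Proof of Lemma 3.3

List all objectives in order as $f_1,\dots,f_J$. For each input, the feasible set is a translate of a fixed subspace $K$. We may assume $K\ne\{0\}$.

A nonzero vector of $K$ is *elementary* if its support is minimal. There are finitely many up to scaling. Every $h\in K$ is a sum of elementary vectors, each agreeing in sign with $h$ on its own support (Rockafellar, 1969).

Let $c\in(0,1]$ be the least nonzero value of $|\langle s,g\rangle|/\|g\|_1$, over elementary $g$ and vectors $s$ with entries in $\{0,\pm1\}$. Fix $0<\eta\le c/3$. Then $\sum_j\eta^jf_j$ is an $\ell_1$ norm with positive weights. Let $z$ minimize it.

Suppose a feasible point $z+h$ has a lexicographically smaller list $(f_j)$. Let $\partial_j(h)$ be the one-sided derivative of $f_j$ at $z$ in direction $h$. It is a sum of terms $\operatorname{sign}(z_l)h_l$ where $z_l\ne0$, and $|h_l|$ where $z_l=0$. Convexity gives $\partial_j(h)\le f_j(z+h)-f_j(z)$. Hence the list $(\partial_j(h))$ is lexicographically negative.

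Each $\partial_j$ is additive over the sign-consistent decomposition of $h$. So some elementary $g$ also has a lexicographically negative list. Its first nonzero entry, at index $j_0$, is at most $-c\|g\|_1$. Every entry has absolute value at most $\|g\|_1$. Therefore

$$\sum_j\eta^j\partial_j(g)\le\eta^{j_0}\|g\|_1\Big(-c+\frac\eta{1-\eta}\Big)<0,$$

which contradicts the minimality of $z$. Thus $z$ is a lexicographic minimizer.

If $z$ were not optimal at some stage, we could improve that stage while keeping the earlier ones. The later stages could be completed feasibly, because each $G_i$ has full row rank. This would lower the list, so $z$ is a run.

For a rational program, clear denominators. By Cramer's rule, each elementary vector is proportional to an integer vector whose entries are bounded by the largest minor of the constraint matrix, or by 1. This gives an explicit lower bound on $c$ of polynomial bit length. ∎

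## C Proof of Theorem 3.5

We use Hoffman's (1952) bound. For each matrix $M$ there is $K_M$ such that, whenever $P=\{z:Mz\le\beta\}$ is nonempty, every $z$ satisfies

$$\operatorname{dist}_\infty(z,P)\le K_M\|(Mz-\beta)_+\|_\infty.$$

If $M$ is an integer matrix with $N$ columns and all minors at most $\Delta$ in absolute value, one may take $K_M=N\Delta$ (Schrijver, 1986, Theorem 10.5). Below, $K$ denotes constants independent of $y$ and $\lambda$.

Let $Z$ be the set of minimizers of (3), and fix $z^*\in Z$. By Lemma 3.3, $Cz=\hat x$ on $Z$. Put $\varrho=\|y-A\hat x\|_2$.

Choose a matrix $R$ with $WR=0$ and $ER=I$. For $\lambda\ge2\|A_1CR\|$, the equation

$$(\lambda I+A_1CR)d=y_1-A_1\hat x$$

has a solution with $\|d\|_2\le2\varrho/\lambda$. By (4), $z^*+Rd$ is feasible for (2). Hence every solution $\hat z$ of (2) satisfies

$$\|\hat z\|_1\le\|z^*\|_1+K\varrho/\lambda,\qquad W\hat z=y_0,\qquad\lambda E\hat z=(y_1-A_1\hat x)-A_1(C\hat z-\hat x).$$

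The set $Z$ is defined by $Wz=y_0$, $Ez=0$ and $\langle s,z\rangle\le\|z^*\|_1$ for all $s\in\{\pm1\}^N$. The matrix of this system depends on neither $y$ nor $\lambda$. Applying Hoffman's bound and then $C$ gives

$$\|C\hat z-\hat x\|_2\le\frac K\lambda\big(\varrho+\|C\hat z-\hat x\|_2\big).$$

For $\lambda\ge K(1+1/\epsilon)$, this yields $\|C\hat z-\hat x\|_2\le\epsilon\varrho$.

The vector $Q\hat z-C\hat z$ lies in the range of $A^+$, and $AQ\hat z=y$. Thus $Q\hat z=\Pi_yC\hat z$. The claim follows because $\Pi_y$ is 1-Lipschitz.

In the rational case, $R$ and $A^+$ are computed by linear algebra. The minors in Hoffman's bound have order at most $N$, and their entries have polynomial bit length. So every $K$ has an explicit upper bound of polynomial bit length. ∎

## D Proof of Lemma 3.6

Write $[u]=\operatorname{med}(u,0,1)$. We first build a network in $\zeta$ whose gates apply $[\cdot]$ to affine functions of $\zeta$ and of earlier gates. Put $\gamma=2^{-b}/(4H)$ and $\theta_\alpha=4\gamma(\alpha-1)\in[0,2^{-b})$.

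**Digits.** For each coordinate $l$, start from $\rho=\zeta_l+4+\theta_\alpha$. For $i=2,1,\dots,-b$, compute a digit and a flag,

$$c=\Big[\frac{\rho-2^i}\gamma\Big],\qquad\phi=\Big[\frac{\rho-2^i}\gamma-1\Big]+\Big[\frac{2^i-\rho}\gamma-1\Big],$$

and replace $\rho$ by $\rho-2^ic$. Add the flags $[2-\zeta_l]$ and $[2+\zeta_l]$. All flags lie in $[0,1]$. Set

$$t_\alpha=\Big[1-\sum_{\text{all flags}}(1-\phi)\Big].$$

If $t_\alpha>0$, every flag is positive. Then $\|\zeta\|_\infty<2$, and $|\rho-2^i|>\gamma$ at every step. So the digits lie in $\{0,1\}$ and encode $\zeta_l+4+\theta_\alpha$ rounded down to $2^{-b}\mathbb Z$. They define $\xi_\alpha$, which proves (a). Where $t_\alpha=0$, define $\xi_\alpha$ arbitrarily.

Suppose $|\zeta_l|\le1$ and $\zeta_l+\theta_\alpha$ is at distance at least $2\gamma$ from $2^{-b}\mathbb Z$. By induction, $|\rho-2^i|\ge2\gamma$ at every step, so all flags of coordinate $l$ equal 1. The offsets are spaced by $4\gamma$ modulo $2^{-b}$. Hence the distance condition fails for at most one $\alpha$ per coordinate, which proves (b).

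**Logic.** Write $D$ with AND and NOT gates, and evaluate them as $[u+v-1]$ and $1-u$. All wires stay in $[0,1]$, and they are correct when $t_\alpha>0$. Replace each output wire $u$ by $[u+t_\alpha-1]$. This equals $t_\alpha u$ if $u\in\{0,1\}$, and equals $0$ if $t_\alpha=0$. Linear combinations of these gates give $t_\alpha D(\xi_\alpha)$. The network has $O(T)$ gates.

**Homogenization.** Replace $\zeta$ by $y_0$, each additive constant $a$ by $a\tau$, and each gate $[u]$ by $\operatorname{med}(u,0,\tau)$. For every real $\tau$, including negative ones,

$$\operatorname{med}(\tau u,0,\tau)=\tau[u].$$

If $\tau\ne0$, induction shows that each new gate equals $\tau$ times the old gate at $\zeta=y_0/\tau$. If $\tau=0$, every gate vanishes. This proves (c). ∎

## E Proof of Theorem 3.8

**The sketch.** We use the construction of DeVore (2007). Let $\ell=\lceil\log n\rceil$ and choose a prime $q\in(2k\ell,4k\ell]$. Read the binary digits of $j\in\{0,\dots,n-1\}$ as the coefficients of a polynomial over $\mathbb F_q$. Column $j$ of $\Psi$ is the indicator of its graph in $\mathbb F_q^2$.

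The columns have equal norms and coherence $\mu\le(\ell-1)/q<1/(2k)$. When $(2k-1)\mu<1$, each $k$-sparse $a$ is the unique minimizer of $\|v\|_1$ subject to $\Psi v=\Psi a$ (Donoho & Elad, 2003). Delete dependent rows, which leaves the kernel unchanged. Composing the detector with $s\mapsto\Psi s$ gives a circuit $D$ of size $T+\operatorname{poly}(k,\log n)$.

**The detection network.** Apply Lemma 3.6 to $D$ with $H=p_0+1$. Let $\tau$ range over the $p_0$ coordinates of the input, and add all $p_0H$ outputs. This takes $g\le\operatorname{poly}(T,k,\log n)$ median stages.

We claim that on input $A_0h$ with $h\in\mathcal X$, the sum is $\Psi a$ for a vector $a$ satisfying

$$\operatorname{supp}a\subseteq\operatorname{supp}h,\qquad|a_j|\ge\|A_0h\|_\infty\ \text{ whenever }\ |h_j|\ge\delta\|A_0h\|_\infty.\tag{6}$$

This is clear for $h=0$. Otherwise, consider a copy with $\tau\ne0$ and $t_\alpha>0$. By Lemma 3.6(a), it gives the detector a valid input for $h/\tau\in\mathcal X$. Its contribution to $a$ is $\tau t_\alpha s$, whose $j$th entry is $0$ or $|\tau|t_\alpha\operatorname{sign}h_j$. So the support inclusion holds, and contributions never cancel.

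Now choose the coordinate with $|\tau|=\|A_0h\|_\infty$. By Lemma 3.6(b), some $\alpha$ has $t_\alpha=1$. That copy detects every $j$ with $|h_j/\tau|\ge\delta$, which proves (6).

**The fitting stage.** Let $y_0=A_0x$ with $x\in\mathcal X$, and put $S=\operatorname{supp}x$ and $u_0=0$. In round $r$, apply the network to $y_0-A_0u_{r-1}$. Inductively, $u_{r-1}$ is supported in $S$. So the network returns $\Psi a_r$ with $a_r$ supported in $S$.

Next, add one stage with new variables $v_i,v_i'\in\mathbb R^n$ for $i\le r$, and $w\in\mathbb R^{p_0}$. Its constraints are

$$\Psi(v_i+v_i')=\kappa\Psi a_i\quad(i\le r),\qquad w+A_0\sum_{i\le r}(v_i-v_i')=y_0.$$

They have full row rank in the new variables, and their right sides are linear in earlier quantities. The objectives are first $\sum_i(\|v_i\|_1+\|v_i'\|_1)$ and then $\|w\|_1$. Put $u_r=\sum_i(v_i-v_i')$.

The recovery property of $\Psi$ gives

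$$\|v_i\|_1+\|v_i'\|_1\ge\|v_i+v_i'\|_1\ge\kappa\|a_i\|_1.$$

Equality holds throughout exactly when $v_i+v_i'=\kappa a_i$ without cancellation. In that case $v_i-v_i'$ ranges over the centered box with radii $\kappa|a_{i,j}|$. Hence, in every run, $u_r$ minimizes $\|y_0-A_0u\|_1$ over

$$\mathcal B_r=\{u:|u_j|\le c_{r,j}\text{ for all }j\},\qquad c_{r,j}=\kappa\sum_{i\le r}|a_{i,j}|.$$

In particular, $u_r$ is supported in $S$. The same description holds for $r=0$, with $\mathcal B_0=\{0\}$.

**Progress.** Suppose $x\notin\mathcal B_{r-1}$. Let $j$ attain

$$d=\max_j\,(|x_j|-c_{r-1,j})>0.$$

Put $h=x-u_{r-1}\in\mathcal X$, so that $|h_j|\ge d$. Clipping $x$ to $\mathcal B_{r-1}$ gives a vector $u^\circ$ supported in $S$ with $\|x-u^\circ\|_\infty=d$. By the optimality of $u_{r-1}$ and (5),

$$\|A_0h\|_\infty\le\|A_0h\|_1\le\|A_0(x-u^\circ)\|_1\le p_0\kappa d=d/\delta.$$

Thus (6) applies to $j$, and

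$$\kappa|a_{r,j}|\ge\kappa\|A_0h\|_\infty\ge\|h\|_\infty\ge d.$$

So $c_{r,j}\ge|x_j|$. The radii never decrease, and each round covers a new coordinate of $S$ until $x$ lies in the box. Therefore $x\in\mathcal B_k$. It follows that $A_0u_k=y_0$, and (5) gives $u_k=x$ in every run.

**Size.** The program has

$$m=2kg+\tfrac12k(k+1)\operatorname{rank}\Psi+kp_0\le\operatorname{poly}(T,k,\log n)$$

constraints. Its number of variables is

$$N_0=k(k+1)n+3kg+kp_0\le k(k+1)n+2m.$$

Theorem 3.5 gives a taming mixer with $N=N_0+p-m\le k(k+1)n+2p$ columns. In (a), $p\le n$, so $N\le4k^2n$. For (b), apply Theorem 3.5 to $\operatorname{diag}(A_0,I_m)$ with output $(u_k,0)$. Then $p=p_0+m\le n+m$. ∎

## F Proof of Theorem 4.1

By Theorem 3.8, it suffices to give a detector of size $\operatorname{poly}(k,\log n)$ for $A_0=F_{2k+1,n}$. We use a regularized form of Prony's method.

Put $\omega_j=e^{2\pi\mathrm ij/n}$ and $V=(3n)^k\ge9^k$. The data give the moments $\mu_r=\sum_jx_j\omega_j^r$ for $|r|\le k$. For $j\in U$ with $|U|\le k$, define

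$$g_{U,j}(\omega)=\prod_{i\in U\setminus\{j\}}\frac{\omega-\omega_i}{\omega_j-\omega_i}.$$

Since $|\omega_j-\omega_i|\ge4/n$, its coefficients have $\ell_1$ norm at most $V$. Let $S=\operatorname{supp}x$. Pairing the coefficients of $g_{S,j}$ with the moments returns $x_j$. Hence (5) holds with $\kappa=2V$, and $\delta\ge V^{-2}$.

Choose $b=O(k\log n)$ so that $\rho:=2(k+1)2^{-b}\le V^{-10}$. Let $M=(\mu_{r+r'-k})_{r,r'=0}^k$, and form $\tilde M$ in the same way from the input $\xi$. Then $\|\tilde M-M\|\le\rho$. Identifying vectors with polynomials of degree at most $k$, we have

$$(Mq)_r=\sum_{j\in S}x_j\omega_j^{r-k}q(\omega_j).\tag{7}$$

**Step 1: an approximate annihilator.** For each $i=0,\dots,k$, minimize $\|\tilde Mq\|_2^2+\rho^2\|q\|_2^2$ subject to $q_i=1$. This is exact linear algebra over $\mathbb Q(\mathrm i)$. Keep the best solution $q$.

By (7), $M$ annihilates $\prod_{j\in S}(\omega-\omega_j)$. Dividing this polynomial by its largest coefficient shows that the best value is at most $2(k+1)\rho^2$. Therefore

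$$\|Mq\|_2\le\|\tilde Mq\|_2+\rho\|q\|_2\le2\sqrt{k+1}\,\rho\le V^{-9}.$$

Pairing (7) with the coefficients of $g_{S,j}$ gives $|x_jq(\omega_j)|\le V^{-8}$.

**Step 2: candidate locations.** Suppose $|x_j|\ge V^{-6}$. Then $|q(\omega_j)|\le V^{-2}$. Since $q$ has a coefficient equal to 1, its maximum modulus on the unit circle is at least 1. If all its roots were at distance at least $1/n$ from $\omega_j$, that maximum would be at most

$$(1+2n)^k|q(\omega_j)|\le V^{-1}.$$

So some root lies within $1/n$ of $\omega_j$. Its modulus is in $[2/3,4/3]$. Its argument, multiplied by $n/(2\pi)$, is within $1/4$ of $j$ modulo $n$.

All roots can be approximated to within $1/(100n)$ in time polynomial in $k$, $\log n$ and the bit length of $q$ (Pan, 2002). For each approximate root with modulus in $[1/2,2]$, compute the scaled argument to within $1/100$ and round it. This gives a set $U$ of at most $k$ indices that contains every $j$ with $|x_j|\ge V^{-6}$.

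**Step 3: signs.** For $j\in U$, pair the coefficients of $g_{U,j}$ with the approximate moments. The coordinates outside $U$ contribute at most $kV\cdot V^{-6}$, and the input error contributes at most $V\rho$. The result therefore differs from $x_j$ by at most $V^{-4}$.

Computing it to accuracy $V^{-4}$ gives $\hat x_j$ with $|\hat x_j-x_j|<\delta/2$. Output the sign of $\operatorname{Re}\hat x_j$ if its absolute value is at least $\delta/2$, and output $0$ otherwise. This meets Definition 3.7.

All three steps take $\operatorname{poly}(k,\log n)$ bit operations, so they are computed by a circuit of size $\operatorname{poly}(k,\log n)$. ∎

## G Proof of Theorem 4.2

**(ii) implies (i).** Hard-wire the mixer and solve (2) with a polynomial-time linear programming algorithm.

**(i) implies (ii).** Take $A_0=A$. Injectivity makes the columns indexed by each $S\in\mathcal S$ independent, so we may take $k=p$. The number $\Delta=p!\max_{i,j}|A_{ij}|^p$ bounds all minors of $A$. Cramer's rule gives two facts:

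- Inequality (5) holds with $\kappa=p\Delta$.
- The orthogonal complement of the span of the columns in $S$ has a basis of integer vectors with entries at most $\Delta$ in absolute value.

We use Proposition 1.39 of Lenstra et al. (1982). Given $\xi\in\mathbb Q^p$ and a rational $\epsilon\in(0,1)$, one can find in polynomial time an integer $q$ and a vector $g\in\mathbb Z^p$ with

$$1\le q\le2^{p(p+1)/4}\epsilon^{-p},\qquad\|g-q\xi\|_\infty\le\epsilon.$$

Take $\epsilon=\delta/(8\kappa)$. Choose $b=\operatorname{poly}(L)$ so large that $q2^{-b}\le\epsilon$ for every such $q$.

Let $\xi$ be a valid detector input for $x$. Then $\|g-qAx\|_\infty\le2\epsilon$. For each integer basis vector $v$ above, with $S=\operatorname{supp}x$,

$$|\langle v,g\rangle|=|\langle v,g-qAx\rangle|\le2\epsilon p\Delta<1.$$

The inner product is an integer, so it vanishes. Thus $g=Ax'$ for some $x'$ supported in $S$, and $g$ has $\operatorname{poly}(L)$ bits. The circuit in (i) computes $x'$.

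Since $x'-qx\in\mathcal X$, inequality (5) gives

$$\|x'/q-x\|_\infty\le2\epsilon\kappa=\delta/4.$$

Output $\operatorname{sign}x_j'$ when $|x_j'|/q\ge\delta/2$, and $0$ otherwise. This is a detector of size $\operatorname{poly}(L)$.

Apply Theorem 3.8(b). All coefficients of its program are rational with polynomial bit length. By Lemma 3.3 and Theorem 3.5, the same holds for the mixer.

For a deterministic polynomial-time decoder, run with a polynomial clock, the circuit in (i) can be generated from $A$ in polynomial time. Every later step of the construction also takes polynomial time. ∎

## H Proof of Theorem 4.3

Put $H=8p+1$ and define

$$\tau_\beta(y)=p!\,H^{p^2}\sum_{i=1}^p\beta^{i-1}y_i,\qquad\beta=1,\dots,H.$$

Any $p$ of the sums have an invertible integer Vandermonde matrix. By Cramer's rule, at least one of the corresponding forms satisfies $|\tau_\beta|\ge\|y\|_\infty$. So this inequality fails for at most $p-1$ values of $\beta$. Also $|\tau_\beta|\le\Gamma_p\|y\|_\infty$, where $\Gamma_p=p\cdot p!\,H^{p^2+p}$.

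Apply Lemma 3.6 to $D$ for all $H^2$ pairs $(\alpha,\beta)$, and let $\hat x$ be the coordinatewise median of the outputs. This is a staged program of size $\operatorname{poly}(T,n)$. Its output is unique, continuous and homogeneous in $y$.

For $y\ne0$, call a pair *good* if $|\tau_\beta|\ge\|y\|_\infty$ and $t_\alpha(y/\tau_\beta)=1$. Fewer than $2pH<H^2/4$ pairs are bad. A good pair outputs $v=\tau_\beta D(\xi)$ with $\|\xi-y/\tau_\beta\|_\infty\le2^{-b}$. Applying the hypothesis to $x/\tau_\beta$ gives

$$\|v-x\|_2\le\mathcal E:=\sigma(x)+c\|e\|_2+(1+c\sqrt p)\,\Gamma_p2^{-b}\|y\|_\infty.$$

For each $j$, at least half of all outputs satisfy $|v_j-x_j|\ge|\hat x_j-x_j|$. At least $H^2/4$ of these are good. Summing squares over $j$,

$$\|\hat x-x\|_2^2\le\frac4{H^2}\sum_{\text{good}}\|v-x\|_2^2\le4\mathcal E^2.$$

The bound extends to $y=0$ by continuity in $e$. Moreover,

$$\|\Pi_y\hat x-x\|_2\le\|\hat x-x\|_2+\|A^+e\|_2.$$

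By continuity and homogeneity, $\|y-A\hat x\|_2\le K\|y\|_\infty$ for some constant $K$. Let $m$ be the number of constraints of the program. Apply Theorem 3.5 to $\operatorname{diag}(A,I_m)$, with output $(\hat x,0)$ and with $\epsilon K\le\Gamma_p2^{-b}$. Adding the three error terms gives the claim. ∎
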